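# PAC Probability Intervals for Sampling-Based Control: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers for systems with unknown noise can be computed on interval Markov decision processes whose transition probabilities are estimated from samples. For a fixed transition and $N$ i.i.d. noise samples, the main theorem of Badings et al. (2022) gives an interval that contains the transition probability with confidence $1-\beta$. The original proof rests on scenario optimization, and the simplest earlier proof we know uses the coverage property of the Clopper–Pearson interval. We give a self-contained proof that needs neither. Each value of the sample count that yields a wrong interval has probability at most $\beta/(2N)$, and the count has only $N+1$ values. This proves the theorem with its original constants, for any noise distribution and any fixed measurable region. It does not recover the smaller error $\beta/N$ of the Clopper–Pearson argument. Combined with an argument of Robbins, our bound also shows that, for a fixed transition and one i.i.d. sequence of samples, the same intervals are correct for all $N$ at once with probability at least $1-\beta$.

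## 1 Introduction

Suppose that a drone steers toward a waypoint while gusts push it off course. To plan safely, we need the probability that it arrives in a given *region* of the state space. The distribution of the gusts is unknown, but we can replay $N$ recorded gusts and count how many of them make the drone miss the region.

Badings et al. (2022) turn this count into a *probably approximately correct* (PAC) interval for the unknown probability. These intervals define an *interval Markov decision process* (iMDP), on which they compute a controller. The guarantees for that controller rest on their Theorem 1, which states that each interval is correct with high confidence. We address the following problem:

> Prove that these intervals have the stated confidence, for every noise distribution, by an argument that is as simple as possible and invokes no existing confidence bound.

**Counting argument.** Once the true probability is fixed, every possible count yields either a correct or a wrong interval. We show that a wrong count has probability at most $\beta/(2N)$, by one inclusion of events for each endpoint. Adding these probabilities finishes the proof.

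**Growing sample sets.** Badings et al. increase $N$ until the controller is good enough, so the final sample size depends on the data. Our bound on individual counts also handles this situation.

**Contributions.** We make two contributions, both for a fixed transition and i.i.d. samples. (1) We prove the theorem of Badings et al. at full strength in a few lines, starting from the binomial distribution. (2) We show that, along one sequence of samples, their intervals hold for all sample sizes simultaneously with the same confidence.

### Related work

**Scenario approach.** The original proof applies a theorem on discarded constraints (Romao et al. 2020) to a family of scaled polytopes. The journal version (Badings et al. 2023) also relies on the scenario approach.

**Binomial confidence intervals.** The closest earlier work is that of Meggendorfer et al. (2024), who observed that the intervals are a weakened form of those of Clopper and Pearson (1934). Together with the classical coverage proof, this gives the simplest earlier proof we know. Scholz (2007) gives a direct account of the coverage proof, and Sun et al. (2026, Lemma A5) give a compact recent one. We compare with this route in Sect. 4.

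**Origins of the ingredients.** Representing binomial variables by uniform points is a standard coupling (Lindvall 1992), and it appears in treatments of the Clopper–Pearson interval (Chafaï and Concordet 2009). Bounding each count and multiplying by the number of counts is familiar from the method of types (Csiszár 1998). Union bounds over counts also occur in the original proof and in Dietrich et al. (2026, Theorem 4), where they are applied to confidence statements about sample-dependent sets. We claim only the combination of these ingredients into a proof of the theorem, which we have not seen elsewhere.

**Confidence sequences.** Robbins (1970), building on Ville (1939), constructed confidence sets for a Bernoulli parameter that are valid for all sample sizes. Kueffner et al. (2026) use such sets to verify MDPs under adaptive stopping. Our second result amounts to showing that the intervals of Badings et al. contain the sets of Robbins. The stopping argument in its proof is that of Ville and Robbins.

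## 2 Foundations and Outline

### Linear dynamical systems

The state $\boldsymbol{x}_k\in\mathbb{R}^n$ evolves as
$$\boldsymbol{x}_{k+1}=A\boldsymbol{x}_k+B\boldsymbol{u}_k+\boldsymbol{q}_k+\boldsymbol{w}_k,$$
with control input $\boldsymbol{u}_k$, known disturbance $\boldsymbol{q}_k$, and noise $\boldsymbol{w}_k$ of unknown distribution $\mathbb{P}$.

### Transition probabilities

In the abstraction, state $s_j$ represents a region $R_j\subseteq\mathbb{R}^n$. Action $a_l$ selects the input for which $\boldsymbol{x}_{k+1}=\boldsymbol{d}_l+\boldsymbol{w}_k$, where $\boldsymbol{d}_l$ is a given target point. Throughout, we fix one transition $(s_i,a_l,s_j)$ before sampling, and write
$$p=P(s_i,a_l)(s_j)=\mathbb{P}\{\boldsymbol{d}_l+\boldsymbol{w}_k\in R_j\}. \tag{1}$$
We require only that $R_j$ is measurable.

### Outline

We state the results in Sect. 3 and compare the available proofs in Sect. 4. The complete proofs are in Appendix A and rely on no cited result.

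## 3 Sampling-Based Probability Intervals

The intervals depend on the data only through one count.

**Assumption 1.** The samples $\boldsymbol{w}^{(1)},\ldots,\boldsymbol{w}^{(N)}$ are independent, each with distribution $\mathbb{P}$. Their joint distribution is denoted by $\mathbb{P}^N$.

**Definition 1.** The count $N_j^{\mathrm{out}}$ is the number of indices $r\in\{1,\ldots,N\}$ with $\boldsymbol{d}_l+\boldsymbol{w}^{(r)}\notin R_j$.

### 3.1 Bounds for the transition probabilities

The following is Theorem 1 of Badings et al. (2022), with the dependence of the endpoints on the count made explicit.

**Theorem 1 (PAC probability intervals).** *Let $N\ge1$ and $\beta\in(0,1)$. Set $\underline{p}(N)=0$, and for $0\le m<N$ let $\underline{p}(m)$ be the solution $t\in[0,1]$ of*
$$\frac{\beta}{2N}=\sum_{i=0}^{m}\binom Ni(1-t)^i\,t^{N-i}. \tag{2}$$
*Set $\bar p(0)=1$, and for $0<m\le N$ let $\bar p(m)$ be the solution $t\in[0,1]$ of*
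$$\frac{\beta}{2N}=1-\sum_{i=0}^{m-1}\binom Ni(1-t)^i\,t^{N-i}. \tag{3}$$
*Then, under Assumption 1, the probability $p$ in Eq. (1) satisfies*
$$\mathbb{P}^N\Big\{\underline{p}(N_j^{\mathrm{out}})\le p\le\bar p(N_j^{\mathrm{out}})\Big\}\ge1-\beta. \tag{4}$$

The proof is in Appendix A.1. Its idea is to read the denominator $2N$ as an upper bound on the number of possible counts. It then suffices to show that no single count contributes more than $\beta/(2N)$ to the error, and Eqs. (2) and (3) give this directly.

### 3.2 Practical use with growing sample sets

Suppose that we keep adding samples to the same data set. Let $I_N$ be the interval of Theorem 1 computed from the first $N$ samples, always with the same $\beta$.

**Theorem 2 (All sample sizes).** *Fix a transition and $\beta\in(0,1)$, and let $\boldsymbol{w}^{(1)},\boldsymbol{w}^{(2)},\ldots$ be independent with distribution $\mathbb{P}$. With probability at least $1-\beta$, we have $p\in I_N$ for every $N\ge1$.*

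The proof is in Appendix A.2. The sample size may therefore be chosen after inspecting the data. For $M$ transitions fixed in advance, Boole's inequality gives a joint confidence of at least $1-M\beta$. Both theorems concern the intervals defined above. They do not cover the implementation shortcut of assigning probability zero to regions that contain no sample.

## 4 Comparison to Other Proofs

**Scenario approach.** The original proof introduces scaled polytopes, an optimization problem, a rule for discarding samples, and a non-accumulation assumption on the noise. It then invokes the theorem of Romao et al. (2020) and approximates $R_j$ from inside and outside. Our proof uses none of these. Like the Clopper–Pearson route, it allows noise with atoms and non-convex regions, such as the absorbing region of the abstraction.

**Clopper–Pearson.** Eqs. (2) and (3) define the Clopper–Pearson interval with error level $\beta/N$. Written out, the classical proof of its coverage has five steps:

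1. Identify $N_j^{\mathrm{out}}$ as a binomial variable.
2. Show, by differentiation or coupling, that the binomial distribution function is monotone in its parameter.
3. Select the critical count $m^*$, the largest $m$ with $p<\underline{p}(m)$ if there is one, and enclose the failure of the lower bound in the tail $\{N_j^{\mathrm{out}}\le m^*\}$.
4. Bound the probability of that tail using step 2.
5. Treat the upper bound symmetrically, and add the two errors.

Our proof keeps step 1 and the observation behind the coupling in step 2: moving a threshold to the right cannot increase the number of points beyond it. It replaces the rest by one estimate that holds for every wrong count. No critical count is selected, the wrong counts are never arranged into tails, and the two endpoints need no separate error budgets.

**The cost of the simplification.** The classical proof is already short, so the saving over it is modest in length. For a fixed $N$, it also bounds the error by $\beta/N$, which is better than Theorem 1 claims. We spend this spare factor to remove steps. Our estimate in turn yields Theorem 2, which cannot be obtained by adding up the fixed-size errors, because $\sum_{N\ge1}\beta/N$ diverges. For a geometric schedule of sample sizes, such as the one in the experiments of Badings et al., that sum does converge.

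## 5 Concluding Remarks and Future Work

For a fixed transition and i.i.d. samples, the PAC intervals of Badings et al. are correct because every wrong count is unlikely and there are few counts. The same estimate makes them valid for all sample sizes at once.

**Adaptive partitions.** Both theorems require the region and the target point to be fixed independently of the samples. Partitions that are refined using those same samples need a further argument, which we leave open.

## Appendix A: Proofs and Examples

Call a count $m\in\{0,\ldots,N\}$ *wrong* if $p<\underline{p}(m)$ or $p>\bar p(m)$. The set of wrong counts is not random, and Eq. (4) says that $N_j^{\mathrm{out}}$ lies in it with probability at most $\beta$.

### A.1 Proof of Theorem 1

Draw $N$ independent uniform points in $[0,1]$, and let $Z(t)$ be the number of them to the right of $t$. Then $Z(t)$ is nonincreasing in $t$, and it is binomial with parameters $N$ and $1-t$. By Assumption 1, $N_j^{\mathrm{out}}$ has the same distribution as $Z(p)$.

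Let $m$ be a wrong count.

- If $p<\underline{p}(m)$, then $m<N$, and $Z(p)=m$ implies $Z(\underline{p}(m))\le m$. The latter event has probability $\beta/(2N)$ by Eq. (2).
- If $p>\bar p(m)$, then $m>0$, and $Z(p)=m$ implies $Z(\bar p(m))\ge m$. The latter event has probability $\beta/(2N)$ by Eq. (3).

In either case,
$$\mathbb{P}^N\{N_j^{\mathrm{out}}=m\}\le\frac{\beta}{2N}. \tag{5}$$
There are at most $N+1\le2N$ wrong counts, so their total probability is at most $\beta$. ∎

**Remark 1 (The endpoints are well defined).** The proof works for any solutions of Eqs. (2) and (3) in $[0,1]$. Each equation in fact has exactly one. For $0\le m<N$, the polynomial $F_m(t)=\Pr\{Z(t)\le m\}$ is nondecreasing on $[0,1]$, with $F_m(0)=0$ and $F_m(1)=1$. A nonconstant polynomial is not constant on any interval, so $F_m$ is a bijection of $[0,1]$. The two equations read $F_m(t)=\beta/(2N)$ and $F_{m-1}(t)=1-\beta/(2N)$.

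### A.2 Proof of Theorem 2

Record the samples as a binary sequence, writing $1$ whenever $\boldsymbol{d}_l+\boldsymbol{w}^{(r)}\notin R_j$. Let $v$ be a word of length $N\ge1$ with $m$ ones. The sequence begins with $v$ with probability
$$\mu(v)=(1-p)^m p^{N-m}.$$
Consider also a second random sequence, generated in the same way after replacing $p$ by a parameter drawn uniformly from $[0,1]$. It begins with $v$ with probability
$$\nu(v)=\int_0^1(1-t)^m t^{N-m}\,dt=\frac{1}{(N+1)\binom Nm}.$$

Call $v$ wrong if $m$ is a wrong count for sample size $N$. For such a word, Eq. (5) gives
$$\binom Nm\mu(v)\le\frac{\beta}{2N}\le\frac{\beta}{N+1},$$
and hence $\mu(v)\le\beta\,\nu(v)$.

Let $W$ be the set of wrong words that have no shorter wrong prefix. A sequence begins with at most one word of $W$, so $\sum_{v\in W}\nu(v)\le1$. Moreover, $p\notin I_N$ for some $N$ exactly when the observed sequence begins with a word of $W$. This event has probability
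$$\sum_{v\in W}\mu(v)\le\beta\sum_{v\in W}\nu(v)\le\beta. \qquad ∎$$

### A.3 Example use of Theorem 1

Let $N=2$ and $\beta=0.04$, so that $\beta/(2N)=0.01$, and suppose that $p=0.005$.

| Count $m$ | Interval $[\underline{p}(m),\bar p(m)]$ | Wrong? | Probability of $m$ |
|---|---|---|---|
| 0 | $[0.1,\ 1]$ | yes | $0.000025$ |
| 1 | $[1-\sqrt{0.99},\ \sqrt{0.99}]\approx[0.00501,\ 0.99499]$ | yes | $0.00995$ |
| 2 | $[0,\ 0.9]$ | no | $0.990025$ |

Both wrong counts have probability below $0.01$, as Eq. (5) requires, and their total is below $\beta$.
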